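# Dichotomies for Consistent Query Answering over Existential Rules with Closed Predicates and Inequality-Free Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

*Consistent query answering* evaluates queries over the *repairs* of an inconsistent database. When predicates are closed, the repairs are its maximal consistent subsets. Marconi and Rosati determined the worst-case data complexity of this task for the main classes of existential rules. We classify *individual* sets of rules, assuming that inequalities occur only in rule bodies.

Call a set *quasi-linear* if it is equivalent to a finite disjunction of linear sets with existentially quantified parameters. We prove that a set is quasi-linear exactly when its number of repairs is polynomially bounded. Repair checking and entailment under the AR and IAR semantics are then in PTIME, and in AC⁰ if the set is acyclic or full.

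Conversely, suppose that a set is not quasi-linear and is acyclic, full, guarded, inequality-free, or constant-free with connected bodies. Then adding suitable linear rules makes repair checking coNP-complete and instance checking $\Pi^p_2$-complete. With no added rules, AR-entailment is coNP-hard for a fixed query, which may use extra predicates. The query is a union of conjunctive queries in the acyclic, guarded, connected and full+sticky cases, and uses negated atoms otherwise. Under the Exponential Time Hypothesis, the dichotomy fails for guarded sets with inequalities in heads.

## 1. Introduction

Consistent query answering (CQA) gives a meaning to queries over data that violate their constraints (Arenas et al., 1999). If all predicates are closed, consistency can be restored only by deleting facts, and a *repair* is a maximal consistent subset of the data. A query is *AR-entailed* if it holds in every repair, and *IAR-entailed* if it holds in their intersection.

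Marconi and Rosati (2024) established the data complexity of these two problems, and of repair checking, for every combination of acyclic, full, guarded, linear and sticky dependencies. For linear sets, all the problems are in PTIME. For acyclic+linear and full+linear sets, they are all in AC⁰. Every combination that does not impose linearity contains *some* set with coNP-hard AR-entailment. This leaves open the complexity of any *given* non-linear set.

**Example 1.** A university has at most one current term, and each student must take a course in it:

$$\mathit{Cur}(t)\wedge \mathit{Cur}(t')\wedge t\neq t'\to\bot,\qquad \mathit{Cur}(t)\wedge \mathit{Student}(s)\to\exists c\,\mathit{Takes}(s,c,t).$$

This set is acyclic but neither linear nor full, so the known upper bound for entailment is coNP. However, a database satisfies it iff it satisfies $\mathit{Cur}(t)\to\bot$ or, for some value $z$, the linear rules

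$$\mathit{Cur}(t)\wedge t\ne z\to\bot,\qquad \mathit{Student}(s)\to\exists c\,\mathit{Takes}(s,c,z).$$

By Theorem 4, both entailment problems are in AC⁰ for this set. ▽

We call sets with such a description *quasi-linear*. Let $\Sigma$ be a set with no inequalities in heads. We prove the following.

1. $\Sigma$ is quasi-linear iff its number of repairs is polynomially bounded (Theorem 1). All the problems are then in PTIME, even after linear rules are added. For $\Sigma$ itself they are in AC⁰ if $\Sigma$ is acyclic or full (Theorem 4).
2. Suppose that $\Sigma$ is not quasi-linear and is acyclic, guarded, full+sticky, or constant-free with connected bodies. Then AR-entailment of some union of conjunctive queries is coNP-hard (Theorem 6).
3. Suppose that $\Sigma$ is not quasi-linear and is full, inequality-free, or in one of the classes of item 2. Then AR-entailment of some query with negated atoms is coNP-hard (Theorem 5). Moreover, adding suitable linear rules raises every problem to the worst-case complexity of arbitrary dependencies (Theorem 3).

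The hard queries may use predicates that $\Sigma$ does not mention. Under the Exponential Time Hypothesis, the restriction on heads cannot be dropped, even for guarded sets (Theorem 7). Table 1 collects the bounds.

These results strengthen those of Marconi and Rosati (2024), the closest earlier work, in both directions. The upper bounds for linear sets extend to a strictly larger class. In the classes of item 2, the lower bound for AR-entailment holds for *every* set outside that class.

Section 2 reviews related work, and Sections 3 and 4 fix the definitions. Section 5 develops the structure theory. Section 6 treats repair checking and IAR-entailment, Section 7 treats AR-entailment, and Section 8 concludes.

## 2. Related work

The complexity of repairs by deletion was studied by Chomicki and Marcinkowski (2005), Afrati and Kolaitis (2009), and ten Cate et al. (2012). The first of these papers obtains $\Pi^p_2$-hardness from functional and inclusion dependencies. Theorem 3 follows its division of labor, in which some dependencies create choices and linear ones tie the choices together. More recently, Marconi and Rosati (2025) combined open and closed predicates, and Mahmood et al. (2026) analyzed denials together with linear rules. All these results concern the worst case of a class.

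For individual pairs of constraints and a query, Koutris and Wijsen (2017) classified primary keys with self-join-free conjunctive queries. For richer languages, such classifications subsume those of constraint satisfaction problems (Fontaine, 2015; Lutz & Wolter, 2015). We instead fix the constraints and quantify over the queries. This viewpoint comes from ontology-mediated querying (Lutz & Wolter, 2012; Lutz et al., 2013).

The link between linearity and closure under unions is known from model-theoretic characterizations of rule languages (ten Cate & Kolaitis, 2010; Zhang et al., 2020; see also Console et al., 2021). Lemma 1 adapts this idea to unions of copies of one model over a set of parameters. Duplicating elements is also a familiar operation in that literature (Makowsky & Vardi, 1986). Our main task is to turn the failure of such closure into many independent choices.

## 3. Preliminaries

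### 3.1 Databases, dependencies and queries

A *database* $B$ is a finite set of facts, and $\mathit{const}(B)$ is its set of constants. We write $[m]=\{1,\dots,m\}$. CQ stands for conjunctive query, and BUCQ for Boolean union of CQs.

A *dependency* is a sentence $\forall\mathbf x(\gamma\to q)$. Its body $\gamma$ is a conjunction of one or more atoms and of inequalities, and each variable of $\mathbf x$ occurs in a body atom. Its head $q$ is a union of safe CQs, possibly with inequalities. The nullary atom $\bot$ belongs to no database.

A dependency is *plain* if its head has no inequalities. Disjunctive tuple-generating dependencies, equality-generating dependencies and denials can all be written as plain dependencies. **Except in Theorem 7, $\Sigma$ is a finite set of plain dependencies.** We write $C$ for its set of constants. The number $\kappa$ bounds its arities and the numbers of variables and atoms in each dependency.

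A *model* is a database that satisfies $\Sigma$. A *trigger* in $B$ is a dependency together with values for $\mathbf x$ that make its body true in $B$. We also treat a trigger as the set of its body facts. A *match* for it is an image of its instantiated head. A *violation of $B$* is a trigger in $B$ that has no match in $B$.

Homomorphisms fix $C$. We say that $B$ *retracts* onto $B'\subseteq B$ if some homomorphism $B\to B'$ fixes $\mathit{const}(B')$. Homomorphisms preserve matches of plain dependencies, which gives a property that we use throughout.

**Proposition 1.** *If $B$ retracts onto $B'$, every violation of $B'$ is a violation of $B$. In particular, retracts of models are models.*

### 3.2 Subclasses of dependencies

The set $\Sigma$ is:

- *linear* if each body has exactly one atom;
- *guarded* if each body has an atom that contains all its variables;
- *full* if each head is a conjunction of atoms without existential variables;
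- *acyclic* if predicates can be given *ranks* so that, in each dependency, all head predicates have lower rank than all body predicates;
- *inequality-free* if it contains no inequalities;
- *connected* if it has no constants and any two atoms of a body are joined by a chain of atoms sharing variables.

For example, every set of functional and inclusion dependencies is connected.

Stickiness (Calì et al., 2012) is defined by marking variables. A body variable $x$ is *marked* if it is missing from some head atom of its dependency. It is also marked if that head has an atom $p(\mathbf t)$, and some body has an atom $p(\mathbf t')$ with marked variables wherever $\mathbf t$ has $x$. The set is *sticky* if no marked variable occurs twice in a body, counting occurrences in inequalities.

We call a plain set *standard* if it is acyclic, full, guarded, connected or inequality-free.

### 3.3 Complexity and indiscernibles

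All bounds concern data complexity, and hardness is under polynomial-time many-one reductions. To construct instances efficiently, we use a classical consequence of Ramsey's theorem and compactness.

**Proposition 2** (Ehrenfeucht & Mostowski, 1956). *Fix a finite signature, possibly with function symbols. For each $n$, let $A_n$ be a structure with a sequence of $n$ tuples, all of one fixed length. Then some structure has an infinite sequence $\mathbf t_1,\mathbf t_2,\dots$ such that:*

1. *the truth of a first-order formula on an increasing subsequence does not depend on the subsequence;*
2. *the formula is true there if it is true on all increasing subsequences in every $A_n$.*

For fixed $d$, a finite table then determines the equalities and atomic facts among terms of depth at most $d$ in $\mathbf t_1,\dots,\mathbf t_m$. They can therefore be computed in time polynomial in $m$.

## 4. Repairs and decision problems

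**Definition 1 (Repairs and entailment).** A *repair* of $D$ is a maximal subset of $D$ that satisfies $\Sigma$. *Repair checking* (RC) asks whether a given database is a repair of $D$. *AR-entailment* asks whether a fixed query holds in every repair, and *IAR-entailment* whether it holds in their intersection. When the query is a fact, the two coincide and are called *instance checking* (IC).

Data and queries may use predicates that do not occur in $\Sigma$. Facts over these predicates belong to every repair, and we ignore them except in reductions.

**Proposition 3** (Marconi & Rosati, 2024; Afrati & Kolaitis, 2009). *RC is in coNP. AR- and IAR-entailment of BUCQs are in $\Pi^p_2$, and in coNP for acyclic or full sets. Under a linear set, each database has a unique repair, obtained by repeatedly deleting the body facts of all violations.*

**Definition 2 (Quasi-linearity).** The set $\Sigma$ is *quasi-linear* if there are finitely many finite linear sets $\Lambda_j(\mathbf z)$, which use the parameters $\mathbf z$ as constants, with the following property. A database satisfies $\Sigma$ iff it satisfies $\Lambda_j(\mathbf a)$ for some $j$ and some tuple $\mathbf a$ of distinct constants outside $C$.

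We call the repair of $D$ under $\Lambda_j(\mathbf a)$ a *candidate*.

**Proposition 4.** *If $\Sigma$ is quasi-linear, the repairs of $D$ are its maximal candidates, and they can be listed in polynomial time.*

*Proof.* Every candidate is a model, and every model contained in $D$ is contained in a candidate. Parameter values that occur neither in $D$ nor in the dependencies are interchangeable. Hence polynomially many tuples $\mathbf a$ suffice. ∎

## 5. Quasi-linearity and choice systems

### 5.1 Stable models

Let $S\supseteq C$ be a finite set of constants. A *copy of $B$ over $S$* is the image of $B$ under a permutation of the constants that fixes $S$ pointwise. A model is *$S$-stable* if every finite union of its copies over $S$ is a model.

**Lemma 1.** *Suppose that, for some $s$, every model $B$ is $S$-stable for some $S\subseteq C\cup\mathit{const}(B)$ with $|S|\le s$. Then $\Sigma$ is quasi-linear. If $\Sigma$ is acyclic or full, the sets $\Lambda_j$ can be chosen so that a bounded number of deletion rounds computes every candidate.*

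*Proof.* Fix $B$ and $S$. Two facts have the same *shape* if a permutation fixing $S$ maps one to the other. For $\beta\in B$, list the constants of $\beta$ outside $S$ in order of first occurrence. Let $\varphi_\beta(\mathbf x)$ be the conjunction of all CQs, with at most $\kappa$ atoms and with constants from $S$, that hold of this list in $B$.

Let $\Lambda$ contain one linear dependency for each shape. Its body describes the shape by one atom and inequalities. Its head is the disjunction of the $\varphi_\beta$ for the facts $\beta\in B$ of that shape, or $\bot$ if there are none. Clearly $B$ satisfies $\Lambda$.

We claim that $\Lambda$ implies $\Sigma$. Let $D$ satisfy $\Lambda$, and let $T$ be a trigger in $D$. For each $\delta\in T$, choose $\beta\in B$ of the same shape such that $\varphi_\beta$ holds of $\delta$ in $D$. Take a copy $B_\delta$ of $B$ over $S$ in which $\beta$ becomes $\delta$ and all other constants outside $S$ are fresh.

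By stability, $T$ has a match in $\bigcup_\delta B_\delta$. The part of this match in $B_\delta$ is described by a conjunct of $\varphi_\beta$. It therefore maps into $D$ by a homomorphism that fixes $S$ and the constants of $\delta$. These homomorphisms agree on shared constants, so $T$ has a match in $D$.

When the elements of $S\setminus C$ are regarded as parameters, only finitely many sets $\Lambda$ arise. Thus $\Sigma$ is quasi-linear.

If $\Sigma$ is acyclic, the argument needs only the CQs whose predicates have lower rank than that of $\beta$. Keep only those, and omit any dependency whose head becomes trivially true. Deletion then takes at most one round per rank.

If $\Sigma$ is full, the argument needs only CQs without existential variables. Whether a fact is deleted then depends only on the boundedly many facts over $S$ and its own constants. This again bounds the number of rounds. ∎

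### 5.2 Choice systems

An *assignment* is a partial map from the positive integers to $\{0,1\}$.

**Definition 3 (Choice system).** A *choice system* consists of a set of facts $M(f)$ for each assignment $f$, and a trigger $T_i$ for each index $i$, such that for some $r$:

- **(C1)** each $M(f)$ satisfies $\Sigma$ and is the union of the sets $M(g)$ with $g\subseteq f$ and $|\mathrm{dom}\,g|\le r$;
- **(C2)** $T_i\subseteq M(i{\mapsto}0)\cup M(i{\mapsto}1)$, and $T_i$ is a violation of $\bigcup_f M(f)$;
- **(C3)** the triggers $T_1,\dots,T_m$ and the sets $M(g)$ with $\mathrm{dom}\,g\subseteq[m]$ and $|\mathrm{dom}\,g|\le r$ can be computed in time polynomial in $m$.

It is a *petal system* if $r=1$ and, for some finite $K\supseteq C\cup\mathit{const}(M(\emptyset))$, the pairs $(M(i{\mapsto}0),M(i{\mapsto}1))$ are copies of one another over $K$ and are disjoint outside $K$.

Let $D_m$ be the union of the $M(f)$ with $\mathrm{dom}\,f\subseteq[m]$. By (C2), no model contained in $D_m$ contains both $M(i{\mapsto}0)$ and $M(i{\mapsto}1)$. So $D_m$ has polynomial size and at least $2^m$ repairs.

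A *blow-up* of $B$ gives each constant outside $C$ one or more *clones*. It is the union of all copies of $B$ obtained by selecting one clone of each constant. Thus no fact contains two clones of the same constant. Let $B^S$ be the blow-up that leaves $S$ alone and gives $\kappa$ clones to every other constant.

We call $B$ *$S$-clonable* if $B^S$ is a model. A trigger uses at most $\kappa$ clones, and smaller blow-ups are retracts of larger ones. So if $B$ is $S$-clonable, every blow-up of $B$ that leaves $S$ alone is an $S$-clonable model.

**Lemma 2.** *Suppose that $\Sigma$ has no petal system and $B$ is $S$-clonable. Let $h$ fix $S$, map the other constants outside $S$, and be injective on the constants of each fact. Then $h(B)$ is $S$-clonable.*

*Proof.* It suffices to treat a map that identifies two constants $u,u'\notin S$ that share no fact. Give $\kappa$ clones to all other constants outside $S$. Replace $u$ and $u'$ by $n_0$ constants carrying the facts of $u$, by $n_1$ carrying those of $u'$, and by $n_2$ carrying both. Call the result $E(n_0,n_1,n_2)$.

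Then $E(\kappa,\kappa,0)=B^S$ is a model, and $E(\kappa,\kappa,\kappa)$ retracts onto $E(0,0,\kappa)=h(B)^S$. If the lemma fails, there is therefore a least $k\ge1$ such that $E(\kappa,\kappa,k)$ is not a model.

Obtain $M(f)$ from $E(\kappa,\kappa,k-1)$ by adding a constant $x_i$ for each $i\in\mathrm{dom}\,f$. It carries the facts of $u$ if $f(i)=0$, and those of $u'$ if $f(i)=1$. Every trigger in $M(f)$ lies in a copy of $E(\kappa,\kappa,k-1)$ inside $M(f)$, so $M(f)$ satisfies $\Sigma$.

Sending every $x_j$ to $x_i$ retracts $\bigcup_fM(f)$ onto $M(i{\mapsto}0)\cup M(i{\mapsto}1)$, which is a copy of $E(\kappa,\kappa,k)$. We have built a petal system, a contradiction. ∎

**Lemma 3.** *Suppose that $\Sigma$ has no choice system, or that it is guarded and has no petal system. Then every $S$-clonable model $B$ is $S$-stable.*

*Proof.* Every union of copies of $B$ over $S$ is the image, under a map as in Lemma 2, of a union of copies that are disjoint outside $S$. It is enough to show that the latter unions are $S$-clonable. For guarded $\Sigma$ this is immediate, since the guard confines each trigger of the blow-up to one copy of $B^S$.

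In general, we use downward induction on $U$, where $S\subseteq U\subseteq S\cup\mathit{const}(B)$. The claim is that every union of copies of $B$ over $U$ that are disjoint outside $U$ is $S$-clonable. This is trivial for the largest $U$. Assume it for $U$, and let $u\in U\setminus S$.

Consider a bipartite graph $G$, whose two sides we call rows and columns. For each edge between a row $x$ and a column $y$, and each $k\in[\kappa]$, take the copy of $B$ that renames $u$ to $u_x$ and each $a\notin U$ to $a_{y,k}$. Let $B[G]$ be the union of these copies, and put $Q[G]=B[G]^S$. Call $G$ *good* if $Q[G]$ satisfies $\Sigma$, and *bad* otherwise. Graph homomorphisms will respect the two sides. We use four properties.

- **(G1)** Duplicating a node preserves goodness. For a row, this is a blow-up. If a column $y$ gets a duplicate $y'$, a trigger needs at most $\kappa$ of the $2\kappa$ labels $(y,k)$ and $(y',k)$, so it lies in a copy of $Q[G]$.
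- **(G2)** The image of a good graph under an edge-surjective homomorphism is good, by Lemma 2.
- **(G3)** If $G$ retracts onto $G'$, then $Q[G]$ retracts onto $Q[G']$.
- **(G4)** If every set of at most $\kappa$ edges of $G$ lies in a good subgraph, then $G$ is good.

A single edge is good by the induction hypothesis. By (G1), so is every complete bipartite graph.

*Step 1. Let $c$ be adjacent to all nodes on the opposite side, and let $x\ne x^*$ be two such nodes. Suppose that every neighbor of $x$ is a neighbor of $x^*$. If $G-x$ is good, then $G$ is good.*

Giving $x$ all the neighbors of $x^*$ yields a good graph by (G1). So if the statement fails, we may assume that $G$ is bad and $G+xy$ is good, for some neighbor $y$ of $x^*$.

Obtain $G_f$ from $G+xy$ by replacing $x$ with duplicates $x_i$ for $f(i)=0$, and $y$ with duplicates $y_i$ for $f(i)=1$. This graph is good by (G1) and (G2). Indeed, if one kind of duplicate is absent, we can fold $x$ onto $x^*$ or $y$ onto $c$.

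In $\bigcup_fG_f$, the nodes $x_i$ and $y_j$ are adjacent iff $i\ne j$. Map $x_j$ to $x^*$ and $y_j$ to $c$ for all $j\neq i$. This retracts the union onto $G_{i\mapsto0}\cup G_{i\mapsto1}\cong G$. Hence $M(f)=Q[G_f]$ is a choice system with $r=2$, a contradiction.

*Step 2. Every connected graph is good.*

For $d,t\ge1$, say that a graph has *type* $(d,t)$ if it has nodes $v_1,\dots,v_t$ with a common neighbor $c$ such that every node is within distance $d$ of some $v_s$. Every connected graph with an edge has a type. Suppose that there is a bad connected graph $G$, and choose it with lexicographically least type $(d,t)$.

We have $t\ge2$. Indeed, a graph of type $(1,1)$ is a star, and a graph of type $(d,1)$ with $d\ge2$ also has some type $(d-1,t')$.

Let $W$ be the tree formed by $c$, its neighbors $v_1,\dots,v_t$, and $n$ paths of length $d$ hanging from each $v_s$. All the $v_s$ lie on one side of $G$, so each edge of $G$ lies on a walk of length $d$ starting at some $v_s$. For large $n$, the tree $W$ therefore maps onto $G$, and it is bad by (G2).

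Let $W_0$ be $W$ without the branches at $v_{t-1}$ and $v_t$. Extend it as follows.

- For each assignment $g$ with $1\le|\mathrm{dom}\,g|\le\kappa$, add a *hub* $z_g$ adjacent to $c$.
- For each index $i$ and $e\in\{0,1\}$, add a *bundle* $L_{i,e}$ of $n$ paths with $d$ nodes each. Join their first nodes to every hub $z_g$ with $g(i)=e$.

Let $G_f$ be the subgraph induced by $W_0$, the hubs $z_g$ with $g\subseteq f$, and the bundles $L_{i,f(i)}$. Then $G_{i\mapsto0}\cup G_{i\mapsto1}\cong W$.

The whole graph retracts onto this copy of $W$. Send $z_g$ to $z_{i\mapsto g(i)}$ if $i\in\mathrm{dom}\,g$, and to $z_{i\mapsto0}$ otherwise. Fold the bundles of all other indices onto the edge between $c$ and $z_{i\mapsto0}$, with their first nodes going to $c$.

We check that each $G_f$ is good. The graph $G_\emptyset=W_0$ has smaller type or no edges. For $f\neq\emptyset$, take at most $\kappa$ edges of $G_f$. Choose a nonempty $g\subseteq f$, with $|\mathrm{dom}\,g|\le\kappa$, whose bundles include all those that these edges meet. Let $G'$ be induced by $G_g$ and the hubs on these edges.

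The graph $G_g$ with all hubs except $z_g$ removed has type $(d,t-1)$, so it is good. If $d\ge2$, then $G'$ also has this type, because its other hubs are at distance 2 from $z_g$. If $d=1$, then $c$ is adjacent to the whole opposite side, and Step 1 adds the other hubs one at a time, with $x^*=z_g$. Thus $G'$ is good, and so is $G_f$ by (G4).

Hence $M(f)=Q[G_f]$ is a choice system with $r=\kappa$, a contradiction.

*Step 3. Every matching is good.*

Place the edges of a matching $G$ on a path, at mutual distance greater than $\kappa$. The path is good by Step 2. So each trigger in $Q[G]$ has a match in $Q[G']$, where $G'$ adds at most $\kappa$ path edges to $G$. No component of $G'$ contains two edges of $G$, so $G'$ retracts onto $G$. By (G3), the trigger has a match in $Q[G]$.

Finally, for a matching $G$, identify the constants $a_{y,k}$ that differ only in $k$. Lemma 2 gives the claim for $U\setminus\{u\}$. ∎

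### 5.3 Rigid constants

A constant $a\notin C$ is *rigid* in a model $B$ if the blow-up that gives it two clones $a,a'$, and changes nothing else, has a violation. We call that violation a *certificate* for $a$.

Rigid constants with chosen certificates are *independent* if none of them occurs in the certificate of another. A certificate has at most $\kappa$ constants outside $C$, so any $n$ rigid constants include at least $n/(2\kappa+1)$ independent ones. When several independent constants are blown up together, their certificates remain violations by Proposition 1.

**Lemma 4.** *If no model has more than $s$ rigid constants, then every model $B$ is $S$-clonable for some $S\subseteq C\cup\mathit{const}(B)$ with $|S\setminus C|\le s$.*

*Proof.* Among the blow-ups of $B$ with at most $\kappa$ clones per constant, take a maximal one that is a model. Let $S$ consist of $C$ and the constants with fewer than $\kappa$ clones. By maximality, each constant of $S\setminus C$ has a rigid clone. Moreover, $B^S$ is a retract of this blow-up. ∎

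**Theorem 1.** *A plain set $\Sigma$ is quasi-linear iff the number of repairs of a database $D$ is bounded by a polynomial in $|D|$. In that case the hypothesis of Lemma 1 holds.*

*Proof.* Proposition 4 gives one direction. Conversely, assume a polynomial bound. Then there is no choice system.

Suppose that a model has $k$ independent rigid constants, and give $n$ clones to each. The blow-up has $O(n^\kappa)$ facts and is the union of $n^k$ copies of the model. Any two of these copies together contain a violation of the blow-up, so there are at least $n^k$ repairs. Hence $k$ is bounded, and so is the number of rigid constants. Now apply Lemmas 4, 3 and 1. ∎

**Theorem 2.** *Every standard set that is not quasi-linear has a choice system. If it is guarded or connected, it has a petal system.*

*Proof.* We assume that the required system does not exist and prove quasi-linearity.

*Guarded sets.* A guard contains at most one clone of each constant, so every model is $C$-clonable. Apply Lemmas 3 and 1.

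*Connected sets.* Disjoint unions of models are models. Suppose that the union of two models $B_0,B_1$ has a violation. Take a disjoint copy of $B_0\cup B_1$ for each index $i$, and let $M(f)$ consist of the $i$-th copies of $B_{f(i)}$. The union of all the copies retracts onto each of them, so this is a petal system. Hence models are closed under unions, and Lemma 1 applies with $S=\emptyset$.

*Inequality-free sets.* A *full blow-up* of $B$ also gives each constant outside $C$ one or more clones, but it contains *every* fact that projects to a fact of $B$. Full blow-ups of models are models, because triggers project and matches lift.

Let $P$ be the full blow-up of a model $B$ with $\kappa+1$ clones per constant. We show that $P$ is $C$-clonable. Otherwise, take a violation of $P^C$. For each constant $a\notin C$ of $B$, some clone of $a$ in $P$ has none of its own clones in this violation. Let $a^*$ be one of these unused constants of $P^C$. Restrict $P^C$ to $C$, the constants of the violation, and the $a^*$.

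The result is not a model. It is a full blow-up of $B$ minus the facts that contain certain *forbidden pairs* of constants, and no $a^*$ lies in a forbidden pair. Permit these pairs one at a time. At some point, permitting a pair $\{u,u'\}$ turns a non-model $H$ into a model $H^+$. Both $u$ and $u'$ project to the same constant $a$ of $B$.

Obtain $M(f)$ from $H^+$ by fully blowing up $u$ into constants $u_i$ for $f(i)=0$, and $u'$ into constants $u'_i$ for $f(i)=1$. If either receives no clones, first remove it by retracting it onto $a^*$. Then $M(f)$ satisfies $\Sigma$. Sending $u_j$ and $u'_j$ to $a^*$ for all $j\ne i$ retracts $\bigcup_fM(f)$ onto $M(i{\mapsto}0)\cup M(i{\mapsto}1)\cong H$. This is a choice system with $r=\kappa$, a contradiction.

By Lemma 3, $P$ is $C$-stable. Every union of copies of $B$ over $C$ is a retract of a union of copies of $P$, obtained by taking the extra clones fresh. So $B$ is $C$-stable, and Lemma 1 applies.

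*Acyclic or full sets.* By Lemmas 4, 3 and 1, it suffices to bound the number of rigid constants. Suppose that there are models with arbitrarily many independent ones. By pigeonhole, we may assume that all their certificates use the same dependency and send the same variables to the two clones. Expand these models with Skolem functions that select a match for each trigger.

Apply Proposition 2 to the tuples that list the constants of the certificates, with $a'$ read as $a$. We obtain an infinite structure that satisfies $\Sigma$ and has distinct independent rigid constants $a_i\in\mathbf t_i$.

For a set $I$ of indices, define a subset $H(I)$ of this structure that satisfies $\Sigma$:

- If $\Sigma$ is full, take all facts over $C$ and the $\mathbf t_i$ with $i\in I$.
- If $\Sigma$ is acyclic, take the certificates of the $a_i$ with $i\in I$, reading $a_i'$ as $a_i$, and close under the selected matches. Ranks decrease, so each fact has a derivation of bounded size.

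In both cases there is an $r$ such that $H(I)$ is the union of the $H(J)$ with $J\subseteq I$ and $|J|\le r$.

If $i\notin I$, then $a_i$ does not occur in $H(I)$. Otherwise $a_i$ would equal a term in other tuples. After spreading their indices apart, the same term would equal two different constants $a_j$.

Let $M(f)$ be $H(\mathrm{dom}\,f)$ with $a_i$ renamed to $a'_i$ whenever $f(i)=1$. The properties just shown give (C1), the certificates give (C2), and the remark after Proposition 2 gives (C3). This is a contradiction. ∎

## 6. Repair checking and entailment under IAR semantics

### Lower bounds

**Theorem 3.** *Let $\Sigma$ be standard and not quasi-linear. There is a finite set $\Lambda$ of plain linear dependencies, over a larger signature, such that under $\Sigma\cup\Lambda$ RC is coNP-complete and IC is $\Pi^p_2$-complete for a fixed fact. Hence IAR- and AR-entailment are also $\Pi^p_2$-complete.*

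*Proof.* Membership follows from Proposition 3. With $p\neq\bot$ ranging over the predicates of $\Sigma$, let $\Lambda$ consist of

$$p(\mathbf x)\to\exists u\,(\mathit{Tag}_p(\mathbf x,u)\wedge \mathit{On}(u)),$$

$$\mathit{On}(u)\to\exists v,v'\,(\mathit{Gate}(u,v,v')\wedge \mathit{On}(v)\wedge \mathit{On}(v'))\ \vee\ \bigvee_p\exists\mathbf x\,(\mathit{In}_p(u,\mathbf x)\wedge p(\mathbf x)).$$

Take a database and a finite set of *tokens*. Give each fact and token a *requirement*, which is a monotone Boolean formula over facts and tokens. A *solution* is a set of facts and tokens that meets the requirements of all its members and whose facts satisfy $\Sigma$.

To encode the requirements, add $\mathit{On}(u)$ for each token and each subformula $u$, together with:

- $\mathit{Gate}(u,v,v')$ if $u=v\wedge v'$;
- $\mathit{Gate}(u,v,v)$ and $\mathit{Gate}(u,v',v')$ if $u=v\vee v'$;
- $\mathit{Gate}(u,u,u)$ if $u$ is the constant *true*;
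- $\mathit{In}_p(u,\mathbf a)$ if $u$ is the fact $p(\mathbf a)$;
- $\mathit{Gate}(u,v,v)$ if the token $u$ has requirement $v$;
- $\mathit{Tag}_p(\mathbf a,v)$ if $p(\mathbf a)$ has requirement $v$.

Consistent subsets project to solutions. Each solution has a largest consistent preimage, which switches on all its true subformulas and grows with the solution. So repairs correspond to maximal solutions.

Now take a formula $\forall x_1\dots x_k\,\exists x_{k+1}\dots x_m\,\phi$ with $\phi$ in CNF. Use the database $D_m$ of a choice system from Theorem 2, tokens $\ell_{i,e}$ standing for $x_i=e$, and a token $w$. The requirements are as follows.

- A fact $\alpha$ requires all the tokens $\ell_{i,g(i)}$ of some $g$ with $\alpha\in M(g)$, where $\mathrm{dom}\,g\subseteq[m]$ and $|\mathrm{dom}\,g|\le r$.
- The token $\ell_{i,e}$ requires all facts of $M(i{\mapsto}e)$. If $i>k$, it also requires $w$.
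- The token $w$ requires a token for each variable, and the token of some literal in each clause.

By (C2), no solution contains both $\ell_{i,0}$ and $\ell_{i,1}$. Thus its tokens define an assignment $f$, and its facts lie in $M(f)$. If it omits $w$, then $\mathrm{dom}\,f\subseteq[k]$. If it contains $w$, then $f$ is a total satisfying assignment. Conversely, each $f$ of either kind yields a solution containing all of $M(f)$, by (C1).

Hence some maximal solution omits $w$ iff some assignment on $[k]$ has no satisfying extension. Equivalently, $\mathit{On}(w)$ lies in every repair iff the quantified formula is true.

For $k=0$, the solution $M(\emptyset)$ is maximal iff $\phi$ is unsatisfiable. Its largest preimage is computable in polynomial time, so RC is coNP-hard. ∎

### Upper bounds

**Theorem 4.** *Let $\Sigma$ be plain and quasi-linear.*

1. *For every finite linear set $\Lambda$, RC and the IAR- and AR-entailment of any fixed first-order query are in PTIME under $\Sigma\cup\Lambda$.*
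2. *If $\Sigma$ is acyclic or full, these problems are first-order rewritable under $\Sigma$, and hence in AC⁰.*

*Proof.* The proof of Proposition 4 also applies to the sets $\Lambda_j(\mathbf a)\cup\Lambda$. It lists all repairs in polynomial time, which proves the first item.

For the second, Theorem 1 lets us use the sets $\Lambda_j$ of Lemma 1, with parameter values from $D$. Each deletion round is first-order definable, and the number of rounds is bounded. So each candidate is defined by a first-order formula in its parameters. Inclusion between candidates is then first-order, and so is maximality. By Proposition 4, quantification over repairs becomes quantification over $j$ and $\mathbf a$. ∎

## 7. Entailment under AR semantics

Theorem 4 supplies the upper bounds, so we turn to hardness. For fixed $k$, let $q_k$ be the union of the queries

$$\exists\mathbf x_1\dots\mathbf x_l\,\big(F_{p_1\dots p_l}(\mathbf x_1,\dots,\mathbf x_l)\wedge p_1(\mathbf x_1)\wedge\dots\wedge p_l(\mathbf x_l)\big),$$

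where $l\le k$, the $p_s$ are predicates of $\Sigma$, and the $F$-predicates are fresh. By adding $F$-facts, we can *list* any family of sets of at most $k$ facts. Then $q_k$ fails exactly in the repairs that contain no listed set.

**Theorem 5.** *If $\Sigma$ is standard and not quasi-linear, AR-entailment is coNP-hard for some fixed BUCQ with safely negated atoms.*

*Proof.* Take a choice system from Theorem 2, and put $X_{i,e}=T_i\cap M(i{\mapsto}e)$. Let $\phi$ be a 3-CNF formula on $m$ variables. By (C1) and (C2), $\phi$ is satisfiable iff some repair of $D_m$ contains, for each clause, the set $X_{i,e}$ of one of its literals.

A repair fails this condition iff, for some clause, it omits one fact from each of the three sets. List these triples of facts, and use $q_3$ with its atoms $p_s(\mathbf x_s)$ negated. ∎

A query without negation can exclude facts from a counterexample repair, but it cannot directly require their presence. The next lemma uses maximality for that purpose.

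**Lemma 5.** *Suppose that, in time polynomial in $m$, one can compute a database $D$, a set $Z\subseteq D$, and pairwise disjoint nonempty sets $Y_{i,e}\subseteq D\setminus Z$ of bounded size. Suppose also that $R_f=Z\cup\bigcup_iY_{i,f(i)}$ is a repair for every $f\colon[m]\to\{0,1\}$. Then AR-entailment of some fixed BUCQ is coNP-hard.*

*Proof.* Given a 3-CNF formula on $m$ variables, list:

- each fact outside $Z\cup\bigcup_{i,e}Y_{i,e}$;
- each pair consisting of a fact of $Y_{i,0}$ and a fact of $Y_{i,1}$;
- for each clause, the union of the three sets $Y_{i,e}$ whose values falsify it.

A repair that avoids the first two kinds of set is contained in some $R_f$, and so equals $R_f$. It avoids the third kind iff $f$ satisfies the formula. ∎

**Lemma 6.** *If $\Sigma$ has a petal system, the hypothesis of Lemma 5 holds.*

*Proof.* Each fact of $D_n$ is either *shared*, with all its constants in $K$, or *private* to one index. A subset of $D_n$ is described by its shared part and a coloring of $[n]$ by sets of private facts.

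For a fixed shared part, being a repair is a monadic second-order property of this colored set. Over unary predicates, such a property depends only on the number of elements of each color, counted up to some threshold $\theta$ (see Libkin, 2004).

Fix a large $n$, an assignment $f$ that takes each value on half of $[n]$, and a repair $R\supseteq M(f)$ of $D_n$. By pigeonhole, some color $P_0$ occurs at least $\theta$ times on $f^{-1}(0)$, and some color $P_1$ at least $\theta$ times on $f^{-1}(1)$. Neither color contains the other, since otherwise $R$ would contain some $T_i$.

Add $m$ new indices. Coloring each of them by $P_0$ or $P_1$ always extends $R$ to a repair of $D_{n+m}$. Let $Y_{i,e}$ be the copy of $P_e\setminus P_{1-e}$ at the $i$-th new index. Let $Z$ consist of $R$ and the new copies of $P_0\cap P_1$. ∎

**Lemma 7.** *If $\Sigma$ is acyclic and has a choice system, the hypothesis of Lemma 5 holds.*

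*Proof.* We first relax Definition 3. In a *loose system*, assignments take values in any finite alphabet. Each $M(f)$ is a possibly infinite set that satisfies $\Sigma$ and is the union of the $M(g)$ for finite $g\subseteq f$. For each $i$, the set $\bigcup_eM(i{\mapsto}e)$ contains a violation $T_i$ of $D=\bigcup_fM(f)$. There is no computability requirement.

Put $Z=M(\emptyset)$, and call the facts of $D\setminus Z$ *optional*. The system is *flat* if every trigger in $D$ that has a match in $D$ has one in $Z$.

*Step 1. There is a flat loose system.*

Optional facts exist, because $Z$ satisfies $\Sigma$. Choose a loose system that minimizes their greatest rank $h$ and, subject to this, maximizes their least rank $j$. If $j=h$, the system is flat: a trigger either lies in $Z$, or contains an optional fact and so has all its matches in $Z$.

Assume that $j<h$. For a trigger containing a fact of rank $j$, all matches in $D$ lie in $Z$. We use this observation repeatedly.

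Discard the first $n$ indices, and add to every $M(f)$ all remaining facts of rank $j$. By the choice of $j$, one of the resulting sets has a violation. This violation contains an added fact, so it is a violation of $D$. Letting $n$ grow, we obtain for $k=1,2,\dots$:

- pairwise disjoint finite sets of indices $J_k$, and assignments $f_k$ with domain in $J_k$;
- sets $\Gamma_k$ of at most $\kappa$ facts of rank $j$, each fact lying in some $M(g)$ with $\mathrm{dom}\,g\subseteq J_k$;
- a violation of $D$ inside $M(f_k)\cup\Gamma_k$.

Write $N(K)=M(\bigcup_{k\in K}f_k)$, and write $X^{<h}$ for the facts of $X$ with rank below $h$. Suppose that $\Delta$ selects at most one fact from each $\Gamma_k$ with $k\notin K$. Then $N(K)\cup\Delta$ lies in a single $M(f)$. Consequently:

> (∗) Every trigger in $N(K)\cup\Delta$ that meets $\Delta$ has a match in $Z$.

Fix $n$, and put $N_n=N(\{k:k>n\})$. Define a new family on the indices $k>n$. At index $k$, one may either put $k$ into $K$ or put one fact of $\Gamma_k$ into $\Delta$. The resulting set is

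$$N(K)\cup\Delta\cup N_n^{<h}.$$

The empty assignment gives $Z'=Z\cup N_n^{<h}$. Every trigger in $N_n$ has a match in $Z'$. Indeed, either it lies in $Z$, or it contains an optional fact and its match in $N_n$ has ranks below $h$. Every other trigger of the family meets some $\Gamma_k$, so all its matches lie in $Z$. Thus, if all sets of the family satisfy $\Sigma$, it is a flat loose system.

Suppose that this fails for every $n$. Each resulting violation meets $\Delta$, and so is a violation of $D$. We therefore obtain pairwise disjoint finite sets $K_l$, subsets $K_l^\circ\subseteq K_l$, and selections $\Delta_l$ on $K_l\setminus K_l^\circ$, such that

$$N(K_l^\circ)\cup\Delta_l\cup N(K_l)^{<h}$$

contains a violation of $D$. Put $K^\circ=\bigcup_lK_l^\circ$. For a binary assignment $g$, define

$$M'(g)=N(K^\circ)\ \cup\bigcup_{g(l)=0}\Delta_l\ \cup\ N\Big(K^\circ\cup\bigcup_{g(l)=1}K_l\Big)^{<h}.$$

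This set satisfies $\Sigma$. A trigger that meets a selected $\Delta_l$ is covered by (∗), and a trigger inside $N(K^\circ)$ has a match there. Any other trigger lies in $N(K^\circ\cup\bigcup_{g(l)=1}K_l)$ and contains a fact of rank below $h$, so it has a match in the last term.

Hence $M'$ is a loose system whose optional facts all have rank below $h$. This contradicts the choice of $h$.

*Step 2. Each choice can be reduced to a choice between two facts.*

Take a flat system. By pigeonhole, we may assume that all the sets $T_i\setminus Z$ have the same size $p$. Enumerate each of them, so that a set $Y\subseteq[p]$ names a subset $Y(i)\subseteq T_i\setminus Z$.

A word $Y_1\dots Y_s$ is *blocked* at $i_1<\dots<i_s$ if $Z\cup\bigcup_tY_t(i_t)$ contains a violation of $D$. A violation has at most $\kappa$ facts. By Ramsey's theorem, we may thus pass to infinitely many indices on which being blocked depends only on the word.

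No word of singletons and empty sets is blocked, since its facts lie in one $M(f)$. The one-letter word $[p]$ is blocked. Let $\mathcal X$ be a maximal downward-closed family of subsets of $[p]$ that contains the singletons and has no blocked word. Let $Y$ be a minimal set outside $\mathcal X$, and pick distinct $a,b\in Y$.

Some word over $\mathcal X\cup\{Y\}$ is blocked. Choose one with the fewest occurrences of $Y$, and write it as $UYV$ with no $Y$ in $V$. Place $U$ on the first indices, followed by infinitely many copies of $YV$. In the $k$-th copy, let $\alpha_k$ and $\beta_k$ be the facts named by $a$ and $b$ in the letter $Y$. Let $Z^*$ consist of $Z$ and the facts named by all other entries.

Then $Z^*\cup\{\alpha_k,\beta_k\}$ contains a violation $V_k$ of $D$. In contrast, adding at most one fact of each pair to $Z^*$ produces only words with fewer occurrences of $Y$, and these are not blocked. By flatness, every trigger in such a set has a match in $Z^*$. It follows that the $\alpha_k$ and $\beta_k$ are all distinct and lie outside $Z^*$.

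*Step 3. Finite instances can be computed efficiently.*

Select the matches in $Z^*$ by Skolem functions. By pigeonhole, assume that all the $V_k$ use the same dependency, with $\alpha_k$ and $\beta_k$ at the same body atoms. Apply Proposition 2 to the tuples of constants of the $V_k$, using separate relation symbols for $Z^*$ and $D$. The conclusions of Step 2 are preserved, because each is a first-order statement about boundedly many indices.

Let $Z_m$ be the closure of $\bigcup_{k\le m}(V_k\setminus\{\alpha_k,\beta_k\})$ under the following operation. Take a trigger formed by facts already present and at most one fact from each of the first $m$ pairs, and add its selected match. By acyclicity only terms of bounded depth occur, so $Z_m$ is computable in polynomial time.

Adding one fact from each pair to $Z_m$ gives a model. It is a repair of $Z_m\cup\{\alpha_k,\beta_k:k\le m\}$, since every larger subset contains some $V_k$. ∎

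**Theorem 6.** *Let $\Sigma$ be plain and acyclic, guarded, connected or full+sticky. If $\Sigma$ is not quasi-linear, AR-entailment of some fixed BUCQ is coNP-hard.*

*Proof.* The first three cases follow from Theorem 2 and Lemmas 5–7.

Let $\Sigma$ be full and sticky, and write $\mathit{Chase}(X)$ for the closure of $X$ under its rules. We first recall why each $\beta\in\mathit{Chase}(X)$ follows from boundedly many facts of $X$.

Consider a derivation tree of $\beta$. If an unmarked variable takes a value outside $C$, that value occurs in the derived fact. By the definition of marking, it is again the value of an unmarked variable at the next step. So it eventually occurs in $\beta$.

Thus constants outside $K=C\cup\mathit{const}(\beta)$ are values only of variables that occur once in their body. Group the leaves by their predicate and by the positions and values of their constants from $K$. Replacing each leaf by a representative of its group still yields a derivation of $\beta$. The number of groups has a bound $k$ that depends only on $\Sigma$.

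Call $Y\subseteq D$ a *blocker* of $\alpha\in D$ if $|Y|\le k$ and $\mathit{Chase}(Y\cup\{\alpha\})\not\subseteq D$. By maximality and the bound above, a repair omits $\alpha$ iff it contains a blocker of $\alpha$. Blockers play the role that conflicts have for denials in Chomicki and Marcinkowski (2005).

In the proof of Theorem 5, replace each listed triple by all unions of three blockers, one for each of its facts. These unions are computable in polynomial time, and the query becomes $q_{3k}$. ∎

Together with Proposition 3 and Theorem 4, this gives the dichotomy.

**Corollary 1.** *Let $\Sigma$ be plain and acyclic, guarded, connected or full+sticky. If $\Sigma$ is quasi-linear, AR-entailment is in PTIME for every BUCQ with inequalities. Otherwise it is coNP-hard for some BUCQ. When such a set is acyclic or full, the two outcomes are membership in AC⁰ and coNP-completeness.*

Finally, we show that heads must be restricted. The Exponential Time Hypothesis (ETH) rules out $2^{o(n)}$-time algorithms for 3-SAT on $n$ variables (Impagliazzo & Paturi, 2001).

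**Theorem 7.** *There is a guarded set with inequalities in heads whose maximum number of repairs, over databases of at most $n$ facts, is $n^{\Theta(\log n)}$. Under ETH, its AR-entailment problem is outside PTIME for some BUCQ, yet coNP-hard for no first-order query.*

*Proof.* Let $\chi$ be the BUCQ with inequalities stating that some constant has two $\mathit{Child}$-predecessors, two $\mathit{Next}$-predecessors or two $\mathit{Next}$-successors, or that there are two $\mathit{Last}$-facts. Take the dependencies

$$\begin{aligned}
\mathit{Node}(x,l)&\to \mathit{Last}(l)\vee\exists l',y,y'\,\big(\mathit{Next}(l,l')\wedge y\ne y'\wedge \mathit{Child}(x,y)\wedge \mathit{Child}(x,y')\\
&\hspace{11em}\wedge \mathit{Node}(y,l')\wedge \mathit{Node}(y',l')\big),\\
V(l,l',e)&\to\exists x,x'\,(\mathit{Node}(x,l)\wedge \mathit{Node}(x',l')),\\
V(l,l',0)\wedge V(l,l',1)&\to\chi.
\end{aligned}$$

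Let $D^\circ$ be the repair of $D$ under the first two dependencies, which are linear. If $\chi$ holds in $D$, then $D^\circ$ is the only repair. Otherwise, the repairs arise from $D^\circ$ by deleting one fact from each pair $V(l,l',0),V(l,l',1)$.

In the latter case, call $l$ a *level* if some $\mathit{Node}(x,l)$ is in $D^\circ$. A level other than the last has a unique successor, which has at least twice as many nodes. So every level reaches the last one within $\log_2n$ steps. Predecessors are unique, so there are at most $1+\log_2n$ levels.

There are therefore $n^{O(\log n)}$ repairs, and they can be listed in quasi-polynomial time. Thus coNP-hardness for any first-order query would contradict ETH.

Conversely, take a complete binary tree with $k$ levels, together with both $V$-facts for each pair of levels. This database has size $2^{O(k)}$ and $k^2$ independent pairs, which gives the lower bound on the number of repairs. The listing used in Lemma 5 encodes any 3-CNF formula on $k^2$ variables. A polynomial-time algorithm for the resulting BUCQ would decide its satisfiability in time $2^{O(k)}$, again contradicting ETH. ∎

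## 8. Conclusions

For dependencies without inequalities in heads, quasi-linearity is equivalent to having polynomially many repairs. For standard sets it also separates the complexity bounds in Table 1.

| Plain set $\Sigma$ | RC | IC and IAR | AR |
|---|---|---|---|
| QL, and acyclic or full | in AC⁰ | in AC⁰ | in AC⁰ |
| QL, with any linear set added | in PTIME | in PTIME | in PTIME |
| Not QL, and acyclic, full+guarded or full+sticky | – | – | coNP-complete |
| Not QL, and guarded or connected | – | – | coNP-hard |
| Not QL, and full or inequality-free | – | – | coNP-hard, with negated atoms |
| Not QL, standard, with a suitable linear set added | coNP-complete | $\Pi^p_2$-complete | $\Pi^p_2$-complete |

*Table 1: Data complexity, where QL means quasi-linear. Each row holds for every set described. Upper bounds hold for all BUCQs with inequalities. Lower bounds hold for some fixed query, which may use extra predicates. A dash means that we claim nothing new.*

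In particular, unless PTIME = NP, the quasi-linear sets are exactly the standard sets that stay tractable under every addition of linear rules. This holds for each of the four problems.

Several questions remain open. We do not know whether negation can be removed from Theorem 5 for all full or all inequality-free sets. Our lower bounds cover a sticky set only when it is also standard. We have not classified RC and IAR-entailment for individual sets without added rules, and these problems can be tractable despite exponentially many repairs. Finally, it would be useful to determine for which classes quasi-linearity is decidable.

## References

Afrati, F., & Kolaitis, P. (2009). Repair checking in inconsistent databases: Algorithms and complexity. *ICDT*.

Arenas, M., Bertossi, L., & Chomicki, J. (1999). Consistent query answers in inconsistent databases. *PODS*.

Calì, A., Gottlob, G., & Pieris, A. (2012). Towards more expressive ontology languages: The query answering problem. *Artificial Intelligence*, 193.

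ten Cate, B., Fontaine, G., & Kolaitis, P. (2012). On the data complexity of consistent query answering. *ICDT*.

ten Cate, B., & Kolaitis, P. (2010). Structural characterizations of schema-mapping languages. *Communications of the ACM*, 53(1).

Chomicki, J., & Marcinkowski, J. (2005). Minimal-change integrity maintenance using tuple deletions. *Information and Computation*, 197.

Console, M., Kolaitis, P., & Pieris, A. (2021). Model-theoretic characterizations of rule-based ontologies. *PODS*.

Ehrenfeucht, A., & Mostowski, A. (1956). Models of axiomatic theories admitting automorphisms. *Fundamenta Mathematicae*, 43.

Fontaine, G. (2015). Why is it hard to obtain a dichotomy for consistent query answering? *ACM Transactions on Computational Logic*, 16(1).

Impagliazzo, R., & Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2).

Koutris, P., & Wijsen, J. (2017). Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM Transactions on Database Systems*, 42(2).

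Libkin, L. (2004). *Elements of Finite Model Theory*. Springer.

Lutz, C., Seylan, I., & Wolter, F. (2013). Ontology-based data access with closed predicates is inherently intractable (sometimes). *IJCAI*.

Lutz, C., & Wolter, F. (2012). Non-uniform data complexity of query answering in description logics. *KR*.

Lutz, C., & Wolter, F. (2015). On the relationship between consistent query answering and constraint satisfaction problems. *ICDT*.

Mahmood, Y., Virtema, J., Barlag, T., & Ngonga Ngomo, A.-C. (2026). Inconsistent databases and argumentation frameworks with collective attacks. arXiv:2605.03954.

Makowsky, J., & Vardi, M. (1986). On the expressive power of data dependencies. *Acta Informatica*, 23.

Marconi, L., & Rosati, R. (2024). Consistent query answering for existential rules with closed predicates. arXiv:2401.05743.

Marconi, L., & Rosati, R. (2025). Consistent query answering over existential rules with open and closed predicates. *AAAI*, 15083–15091.

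Zhang, H., Zhang, Y., & Jiang, G. (2020). Model-theoretic characterizations of existential rule languages. *IJCAI*.
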